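\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\logit}{\operatorname{logit}}

\title{How many corrupted predictions a calibration test can tolerate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen risk model is validated on $n$ patients. Up to $k$ of them, chosen at random, may carry a
wrong prediction that was produced without sight of the outcome. Classical robustness theory suggests
that a test which keeps its level under these errors cannot detect miscalibration below $k/n$. We show
that it can. For every nondegenerate risk distribution, and $k/n$ bounded away from one, we find the
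smallest detectable upward shift of the risks up to constants, and one explicit test that attains it.
Suppose the risks have a continuous positive density on a closed interval inside $(0,1)$. The boundary
is then $n^{-1/2}+(k/n^2)^{1/3}+\sqrt{k\ell}/n$, where $\ell\le k$ records are actually wrong in the
data on which power is measured. A test can thus tolerate errors in half the records and detect a
shift of order $n^{-1/3}$ in clean data. For such densities and $\sqrt n\ll k\ll n$ we obtain the exact
asymptotic power envelope on clean data against every Lipschitz departure, with the sharp constant
$5/6$. In the same setting the EDGE statistic, at any partition and any valid critical value, cannot
get below the order $k/n$. Nor can any test when the predictions are too extreme at both ends, or when
the logistic coefficients are unknown and whole covariate vectors may be wrong.
\end{abstract}

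\section{Introduction}\label{sec:intro}

When a risk model fails a calibration test on routine hospital data, the fault may lie in the model or
in the records. A mistyped covariate gives a patient the wrong predicted risk, although the model
would have been right about that patient. An analyst who suspects such errors wants a test that they
cannot set off, and wants to know how much power the guarantee costs.

Ebrahim, Hussein and El-Kotory \cite{edge} study this question for logistic regression. They pick
records at random, multiply a covariate by $4$ or $-4$, and leave the outcomes alone. A handful of
such records makes Stukel's score test \cite{stukel} reject a correct model. Their test, EDGE, pools
residuals in the risk groups of Hosmer and Lemeshow \cite{hl} and withstands more. They bound the
influence of one record at fixed coefficients, as does \cite{ef} for related statistics, and they
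compare tests by power on clean data against false alarms under corruption. The number of records
tolerated is obtained by simulation. What the best possible test could achieve is left open.

General theory offers an answer. If a fraction $k/n$ of the records may be replaced by anything, the
detectable departure has order $n^{-1/2}+k/n$, and protection starts to cost power at $k\asymp\sqrt n$
\cite{huber,rieder}. Tolerant tests enlarge the null hypothesis to a ball \cite{kania}, for
calibration a ball in the distance to calibration \cite{hu}, and detect what lies outside it. The
errors of \cite{edge}, however, have more structure. They are nondifferential, in the language of
measurement error \cite{carroll}: the outcome of a corrupted record still comes from the true risk of
a randomly chosen patient. Corruption can show a patient at the wrong risk, but it cannot supply
patients whose risk is higher than any in the population.

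Two lines of work come closest to ours. Luo and Gao \cite{luogao} test a location parameter with
different amounts of Huber contamination under the two hypotheses, and find rates that depend on the
tails of the distribution; binomial data are treated in \cite{cho}. We borrow their formulation with
two contamination levels. Ma et al.\ \cite{ma} show, for missing data, that restricting the
contamination can allow consistent inference at a fixed contamination rate. Neither concerns
calibration. For a single binary outcome, Huber contamination leaves the barrier $k/n$ in place even
when power is measured on clean data (Section~\ref{sec:mechanism}). To our knowledge the rates and the
envelope below are new. There are three contributions.

\begin{enumerate}
\item \textbf{The detection boundary for every nondegenerate risk distribution.} For an upward shift
of frozen predictions, with $k/n$ bounded away from one, Theorem~\ref{thm:rate} gives matching upper
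and lower bounds in finite samples. The test that attains them needs only $n$, $k$ and the level. The
boundary depends on the upper tail of the risks and can be polynomially smaller than $k/n$.
\item \textbf{The exact price of tolerance.} For a continuous positive risk density on a closed
interval inside $(0,1)$, a Lipschitz departure and $\sqrt n\ll k\ll n$, Theorem~\ref{thm:envelope}
gives the limiting power of the best test on clean data. The optimal weights and the least favourable
errors are explicit.
\item \textbf{Where the gain is lost.} For the same densities, the order $k/n$ cannot be improved
against overfitting, or when the coefficients are unknown and whole covariate vectors may be replaced
(Proposition~\ref{prop:barrier}). For $k\gg\sqrt n$ it cannot be improved by EDGE, or by any test
based on a fixed number of equal-frequency group totals (Proposition~\ref{prop:grouped}).
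\end{enumerate}

Section~\ref{sec:test} sets out the problem and the test, and Section~\ref{sec:mechanism} explains the
mechanism. Sections~\ref{sec:rate} to~\ref{sec:barrier} state the results, which
Section~\ref{sec:discuss} discusses. All proofs are in the Appendix.

\section{The problem and the test}\label{sec:test}

\subsection{Corrupted predictions}

A record is a prediction $p\in[0,1]$ and an outcome $y\in\{0,1\}$. Write $P_{F,q}$ for the law under
which $p\sim F$ and $\Pr(y=1\mid p)=q(p)$. The law is calibrated if $q(p)=p$. Put $v(p)=p(1-p)$.

To \emph{corrupt $j$ records}, start from $n$ independent records $(\pi_i,y_i)$ and choose,
independently of them, a uniformly random set $J$ of $j$ indices. For $i\in J$ replace $\pi_i$ by an
independent draw $p_i$ from a Markov kernel $K(\pi_i,\cdot)$, and put $p_i=\pi_i$ otherwise. The
analyst sees $(p_i,y_i)$. With a frozen model this covers the exaggerated covariates, sign errors and
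unit errors of \cite{edge}.

Fix $\alpha\in(0,1/2)$. A possibly randomised test \emph{tolerates $k$ records} if its rejection
probability is at most $\alpha$ for every calibrated starting law, every kernel $K$ and every $j\le k$.
Nothing is assumed about the distribution of the true risks under the null hypothesis.

Several results use the following condition, which corresponds to (A3) and (A4$'$) of \cite{edge}.
\begin{description}
\item[(R)] $F$ is carried by an interval $[a,b]$, with $0<a<b<1$, and has a continuous positive
density $f$ there.
\end{description}

\subsection{The statistic}

For a threshold $z\in[0,1]$ let
\[
 D(z)=\sum_{p_i\ge z}(y_i-p_i),\qquad \hat V(z)=\sum_{p_i\ge z}v(p_i),\qquad
 \hat I(z)=\sum_i(p_i-z)_+ .
\]
Thus $D(z)$ is the excess of events in the group above $z$. Its allowance for noise and corruption is
\[
 R(z)=1+\hat V(z)^{1/2}+\rho\{1+\hat I(z)\},\qquad \rho=\frac{k}{n-k+1}.
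\]
Let $\hat z$ be the smallest recorded prediction that minimises $R(z)/\hat V(z)$. It also minimises
this ratio over $[0,1]$, and it does not depend on the outcomes. The \emph{tail test} rejects if
\begin{equation}\label{eq:test}
 D(z)>C_\alpha R(z)\quad\text{for some } z\le\hat z,\qquad C_\alpha=1+4/\alpha+\log(2/\alpha).
\end{equation}
It does not reject if $\hat V(0)=0$. It can be computed with one sort. The test looks for predictions
that are too low; its mirror image under $(p,y)\mapsto(1-p,1-y)$ looks for predictions that are too
high.

\section{Why corruption cannot imitate the highest risks}\label{sec:mechanism}

Suppose that each record of a calibrated model is corrupted with probability $\epsilon$. A corrupted
record shown above $z$ has expected residual $\pi-p\le(\pi-z)_+$. The uncorrupted records are a sample
of the true risks, so $\E(p-z)_+\ge(1-\epsilon)\E(\pi-z)_+$. Hence
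\begin{equation}\label{eq:key}
 \E\bigl[(y-p)\ind\{p\ge z\}\bigr]\;\le\;\frac{\epsilon}{1-\epsilon}\,\E(p-z)_+ .
\end{equation}
Both sides involve only recorded quantities.

Under (R), take $z=b-u$. The right side of \eqref{eq:key} has order $\epsilon u^2$, whereas a real
shift of size $t$ makes the left side of order $tu$. Corruption therefore cannot account for the shift
within a distance of order $t/\epsilon$ of the top. That region holds about $nt/\epsilon$ patients,
which is enough to see the shift when $nt^3/\epsilon$ is large. This is the origin of the cube root.

No such region exists if outcomes may be altered too. Since
$P_{F,p+tv}=(1-t)P_{F,p}+tP_{F,p+v}$, Huber contamination at rate $t$ reproduces the shift exactly,
whatever $F$ is.

\section{The detection boundary}\label{sec:rate}

We first consider a shift $q(p)=p+tv(p)$. An error $t\in(0,1]$ in the logistic intercept lies between
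the shifts of sizes $t/2$ and $2t$, so it is covered as well. For $p\sim F$ define
$V(z)=\E[v(p)\ind\{p\ge z\}]$, $I(z)=\E(p-z)_+$ and
\begin{equation}\label{eq:tstar}
 t^*=\inf_{z\in[0,1]:\,V(z)>0}\left\{\frac{kI(z)+\ell}{nV(z)}+\frac1{\sqrt{nV(z)}}\right\}.
\end{equation}
Here $k$ is the number of errors that the test must tolerate, and $\ell$ is the number present when
the model is miscalibrated. Power on clean data is the case $\ell=0$.

\begin{theorem}[Detection boundary]\label{thm:rate}
The tail test tolerates $k$ records, for every $0\le k<n$. Moreover, for $\xi,\omega\in(0,1)$ there
are $c,C>0$, depending only on $\alpha,\xi,\omega$, with the following properties. Let
$\E_Fv(p)\ge\omega$, $\operatorname{Var}_F(p)\ge\omega$, $0\le\ell\le k\le(1-\omega)n$ and $0<t\le1$,
and draw $n$ records from $P_{F,q}$.
\begin{enumerate}
\item[(a)] If $q(p)\ge p+tv(p)$ for all $p$ and $t\ge Ct^*$, the tail test rejects with probability at
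least $1-\xi$. This holds even if up to $\ell$ records are altered arbitrarily after the data are
seen.
\item[(b)] If $p\le q(p)\le p+tv(p)$ for all $p$ and $t\le ct^*$, then for every test that tolerates
$k$ records there is a corruption of at most $\ell$ records, in the sense of
Section~\ref{sec:test}, under which it rejects with probability at most $\alpha+\xi$.
\end{enumerate}
\end{theorem}

The test in (b) may be designed for the particular $F$, $q$ and $\ell$. The tail test knows none of
them and loses only a constant factor.

\begin{corollary}[Rates]\label{cor:rates}
Let $0\le\ell\le k\le n$. Under (R), with constants depending on $F$,
\[
 t^*\asymp n^{-1/2}+\Bigl(\frac{k}{n^2}\Bigr)^{1/3}+\frac{\sqrt{k\ell}}{n}.
\]
For $\ell=0$ and other fixed risk distributions, $t^*$ has the order given in Table~\ref{tab:rates}.
\end{corollary}

\begin{table}[htbp]\centering\small
\caption{Order of the smallest shift detectable on clean data by a test that tolerates $k$ records. In
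the first row $b\in(0,1)$ is the largest risk and $\kappa\ge0$. Condition (R) gives $\kappa=1$, and an
atom at $b$ gives $\kappa=0$.}\label{tab:rates}
\begin{tabular}{lll}\toprule
Risk distribution & General $k$ & $k=n/2$\\\midrule
$F[b-u,b]\asymp u^\kappa$ as $u\downarrow0$ & $n^{-1/2}(1+k^2/n)^{\kappa/(2\kappa+4)}$ & $n^{-1/(\kappa+2)}$\\
Normal linear predictor & $n^{-1/2}+(k/n)\{\log(2+k^2/n)\}^{-1/2}$ & $(\log n)^{-1/2}$\\
Uniform on $[0,1]$ & $n^{-1/2}+k/n$ & $1$\\\bottomrule
\end{tabular}
\end{table}

Under (R) the classical order returns when $\ell\asymp k$. For $k\gg\sqrt n$ it is beaten whenever
$\ell=o(k)$, so a generous bound on the number of errors costs much less than the same number of actual
errors.

\section{The exact power on clean data}\label{sec:envelope}

Now let $q=p+t\delta(p)$, where $\delta$ is any Lipschitz function on $[a,b]$. Write
$\delta_\pm=\max(\pm\delta,0)$ and
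\[
 \Lambda=\frac{f(b)\,\delta_+(b)^3}{v(b)}+\frac{f(a)\,\delta_-(a)^3}{v(a)} .
\]
So $\Lambda>0$ when the highest predictions are too low or the lowest are too high. Let $\Phi$ be the
standard normal distribution function and $\zeta_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}[Power envelope]\label{thm:envelope}
Fix $F$ satisfying (R), a Lipschitz $\delta$ and $\tau>0$. Let $k/\sqrt n\to\infty$, $k/n\to0$ and
$t=\tau(k/n^2)^{1/3}$. The supremum, over tests that tolerate $k$ records, of the power against $n$
clean records from $P_{F,p+t\delta}$ converges to
\[
 \Phi\Bigl(\sqrt{\tfrac56\,\tau^3\Lambda}-\zeta_\alpha\Bigr).
\]
\end{theorem}

Only the two ends of the calibration curve enter the limit, because corruption can reproduce all the
rest. At the upper end, the optimal test gives the residual of a record the weight $w(u)$, where
$u=(b-p)k/\{nt\delta(b)\}$ and
\begin{equation}\label{eq:w}
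 w(u)=1\quad(u\le\tfrac12),\qquad u=\tfrac12w(u)-\log w(u),\ \ 0<w(u)<1\quad(u>\tfrac12).
\end{equation}
It subtracts a convex penalty for predictions near or above $b$. Unlike the tail test, it is tuned to
the alternative. The least favourable errors are small: they take patients near the top of the risk
scale and show them slightly lower, in the same order.

\section{When the order $k/n$ cannot be improved}\label{sec:barrier}

\subsection{Overfitting and unknown coefficients}

An overfitted model typically has $\delta(b)\le0\le\delta(a)$. In development data the coefficients
are unknown, and a test sees $(x_i,y_i)$, with $x_i$ including an intercept. There we say that a test
tolerates $k$ records if it keeps its level for every logistic model and covariate law, when at most
$k$ random covariate vectors are replaced through an arbitrary kernel.

\begin{proposition}[The barrier]\label{prop:barrier}
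Fix $F$ satisfying (R) and a Lipschitz $\delta$. There is $c>0$ such that, for $\xi\in(0,1)$ and
$0<t\le c\,\xi k/n$, every test that tolerates $k$ records has power at most $\alpha+\xi$ on clean
data in each of two settings:
\begin{enumerate}
\item[(a)] the predictions are frozen, the law is $P_{F,p+t\delta}$ and $\delta(b)\le0\le\delta(a)$;
\item[(b)] the coefficients are unknown, $p=\expit(x^\top\beta)$ has law $F$ and
$\Pr(y=1\mid x)=p+t\delta(p)$, with no condition on the signs of $\delta$.
\end{enumerate}
\end{proposition}

The order in (a) is attained. Take $\delta\not\equiv0$, scaled so that $|\delta|\le1$ and set to zero
outside $[a,b]$, and reject when $\sum_i\delta(p_i)(y_i-p_i)>k+\sqrt{n/\alpha}$. By Chebyshev's
inequality this test tolerates $k$ records and detects a large enough multiple of $k/n+n^{-1/2}$.

\subsection{Grouped tests}

Divide the records by predicted risk into $G\ge2$ groups whose sizes differ by at most one. Let $O_g$,
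$E_g$ and $V_g$ be the sums of $y_i$, $p_i$ and $v(p_i)$ in group $g$, and put
$r_g=(O_g-E_g)/\sqrt{V_g}$. For frozen predictions, EDGE in its default unit form is
$S=\lVert P_Zr\rVert^2$. Here $P_Z$ projects onto a fixed number of columns that are functions of the
predictions, one of them constant.

\begin{proposition}[Grouped tests]\label{prop:grouped}
Fix $F$ satisfying (R) and a Lipschitz $\delta$, and let $k/\sqrt n\to\infty$. A test that tolerates
$k$ records has power at most $\alpha+o(1)$ against clean data from $P_{F,p+t\delta}$ in each of two
cases:
\begin{enumerate}
\item[(a)] it uses the outcomes only through $O_1,\dots,O_G$, with $G=o(n)$, and $t=o\{k/(nG)\}$;
\item[(b)] it rejects when $S$ exceeds a critical value, which may depend on the predictions, with any
$G\le n$, and $t=o(k/n)$.
\end{enumerate}
\end{proposition}

With $k=n/2$, therefore, a valid test based on $S$ or on ten group totals misses every shift that tends
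to zero. The tail test detects one of order $n^{-1/3}$.

\section{Discussion}\label{sec:discuss}

\subsection{What the partition should do}

For EDGE at its usual reference distribution, Ebrahim et al.\ advise coarser groups when errors are
suspected. An optimal test for a shift moves the other way once $k\gg\sqrt n$. Under (R) and on clean
data, the threshold that attains \eqref{eq:tstar} leaves about $(n^2/k)^{2/3}$ patients in the top
group, a number that falls as $k$ grows. By Proposition~\ref{prop:grouped}(a), equal-frequency group
totals can reach the optimal rate only if $G$ is at least of order $(k^2/n)^{1/3}$. The small group is
protected by the allowance \eqref{eq:key}, which grows whenever errors push predictions upwards out of
the usual range.

\subsection{Limitations and further work}

The gains in rate begin at $k\gg\sqrt n$, beyond the range simulated in \cite{edge}. They concern large
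data sets with a fixed percentage of suspect records. The constant in \eqref{eq:test} is conservative,
and we make no claim about power in moderate samples. The level guarantee needs the corrupted records
to be chosen at random and the errors to be blind to the outcomes. The lower bounds apply to tests that
withstand every such error; a test meant for one known mechanism may do better. The exact envelope
remains open when $k/n$ has a positive limit or the alternative is itself corrupted, although
Theorem~\ref{thm:rate} gives the rate for a shift in both cases.

\appendix
\section{Proofs}

\paragraph{Notation and standard results.}
The \emph{drift} of a law of $(p,y)$ is the signed measure $\mu(B)=\E[(y-p)\ind\{p\in B\}]$. Together
with the law of $p$ it determines the joint law. We write $\Delta F$ for the measure with density
$\Delta$ with respect to $F$. If $y$ is Bernoulli with mean $r$, then $e^x\le1+x+x^2$ on $[-1,1]$ gives
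\begin{equation}\label{eq:mgf}
 \log\E e^{\theta(y-r)}\le\theta^2v(r),\qquad|\theta|\le1 .
\end{equation}
We use Ville's inequality: a nonnegative supermartingale started at $m>0$ ever exceeds $m/\xi$ with
probability at most $\xi$. We also use two published results.

\emph{Strassen's theorem} \cite{strassen}, \cite[Theorem 4.A.5]{ss}. If bounded variables satisfy
$\E(X-u)_+\le\E(\Pi-u)_+$ for all real $u$, they can be coupled so that $\E[\Pi\mid X]\ge X$.

\emph{Discretised normal approximation} \cite[Theorem 7.1]{cgs}. A sum of independent Bernoulli
variables with variance $\sigma^2$ is within $O(1/\sigma)$ in total variation of a normal variable with
the same mean and variance, rounded to the nearest integer.

\subsection{The drifts that corruption can produce}

Say that a signed measure $\mu$ has \emph{cost at most $\epsilon$ on $F$} if there is a nonnegative
measure $\gamma$ on pairs $(\pi,p)\in[0,1]^2$, with both marginals at most $\epsilon F$, such that
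$\mu(B)=\int_{p\in B}(\pi-p)\,d\gamma$ for all $B$. We call $\gamma$ a plan. Costs are subadditive and
scale with positive constants. Multiplying $\mu$ by a function of $p$ with values in $[0,1]$ does not
raise its cost.

\begin{lemma}\label{lem:imitate}
Let $P$ have prediction law $F$ and a drift of cost at most $\epsilon<1$ on $F$. Then $P$ is the law of
a calibrated record that is corrupted with probability $\epsilon$. Hence a test that tolerates $k$
records rejects under $P^n$ with probability at most $\alpha+\Pr\{\mathrm{Bin}(n,\epsilon)>k\}$, which
is at most $\alpha+\xi$ if $\epsilon\le\xi k/n$.
\end{lemma}

\begin{proof}
Assume $\epsilon>0$. Let $\gamma_1,\gamma_2$ be the marginals of $\pi$ and $p$ under the plan, and take
$H=F-\gamma_2+\gamma_1$ as the law of the true risk. Since
$(1-\epsilon)\gamma_1\le\epsilon(1-\epsilon)F\le\epsilon(F-\gamma_2)$, the measure $\epsilon H-\gamma_1$
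is nonnegative. Place it on the diagonal and add $\gamma$. The result has first marginal $\epsilon H$,
so it equals $\epsilon H(d\pi)K(\pi,dp)$ for a kernel $K$. If $K$ is applied with probability
$\epsilon$, the law of $(\pi,p)$ is $\gamma$ plus the measure $F-\gamma_2$ on the diagonal. This has
prediction law $F$ and the required drift. For the last sentence, condition on the number of corrupted
records and use Markov's inequality.
\end{proof}

The next lemma is a converse to \eqref{eq:key}, up to a constant. A \emph{tail} is a subset of $[0,1]$
that contains, with any point, all larger points.

\begin{lemma}\label{lem:converse}
Let $T$ be a tail and $0<L\le1$, and suppose $LV(z)\le I(z)$ for all $z\in[0,1]\setminus T$. Then every
$\mu$ with $0\le\mu\le Lv\ind_{T^c}F$ has cost at most $10$ on $F$.
\end{lemma}

\begin{proof}
The map $m(p)=p+Lv(p)/4$ is an increasing bijection of $[0,1]$ with slope at most $5/4$. For $p\sim F$
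put $X=m(p)\ind\{p\notin T\}$. Fix $u\in[0,1]$ and let $x=m^{-1}(u)$. If $x\in T$, then $X\le u$. If
$x\notin T$, then $v(x)\le v(p)+p-x$ for $p\ge x$ gives
\[
 I(x)-I(u)\le\tfrac14Lv(x)F[x,1]\le\tfrac14L\{V(x)+I(x)\}\le\tfrac12I(x),
\]
and so $\E(X-u)_+\le\frac54I(x)\le\frac52I(u)$.

Let $X'=X$ on an independent event $A$ of probability $2/5$, and $X'=0$ otherwise. In both cases
$\E(X'-u)_+\le I(u)$. This extends from $[0,1]$ to all real $u$. Strassen's theorem gives $\Pi\sim F$
with $\E[\Pi\mid X']\ge X'$, and we take $\Pi$ conditionally independent of $(p,\ind_A)$ given $X'$.
The law of $(\Pi,p)$, restricted to $A\cap\{p\notin T\}$, is a plan with both marginals at most $F$.
Its drift is at least $\frac25\cdot\frac14Lv\ind_{T^c}F$. Multiply it by $10$ and by a suitable
function of $p$ with values in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:halve}
Assume (R) and put $M_f=\max f/\min f$. If $-\theta(p-a)\le\Delta(p)\le\theta(b-p)$ on $[a,b]$, with
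$\theta\ge0$, then $\Delta F$ has cost at most $8M_f\theta$ on $F$.
\end{lemma}

\begin{proof}
For $\Delta_+$ use the plan on the line $\pi=(p+b)/2$ whose $p$-marginal is
$\{2\Delta_+(p)/(b-p)\}F\le2\theta F$. Its $\pi$-marginal has density at most
$4\theta\max f\le4M_f\theta f$. For $\Delta_-$ use $\pi=(p+a)/2$ in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Step 1: the corrupted records are a random sample.}
This step uses the reverse-time supermartingale familiar from the knockoff filter \cite{bc}. Under the
null hypothesis, condition on the true risks and list them in decreasing order, breaking ties by index.
Let $A_m$ count the members of $J$ among the first $m$, and put $M_m=A_m/(1+m-A_m)$. Given
$A_m=s,A_{m+1},\dots,A_n$, the $m$th record is in $J$ with probability $s/m$. For $s<m$ the conditional
mean of $M_{m-1}$ is
\[
 \frac sm\cdot\frac{s-1}{1+m-s}+\frac{m-s}m\cdot\frac s{m-s}=M_m ,
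\]
and for $s=m$ it is smaller than $M_m$. Also $M_n\le\rho$. So, with probability at least $1-\alpha/2$,
\[
 \#\{i\in J:\pi_i>x\}\le\frac{2\rho}{\alpha}\bigl(1+\#\{i\notin J:\pi_i>x\}\bigr)\quad\text{for all }x .
\]
Integrating over $x\in[z,1]$ gives, for all $z$,
\begin{equation}\label{eq:B}
 B(z):=\sum_{p_i\ge z}(\pi_i-p_i)_+\le\sum_{i\in J}(\pi_i-z)_+
 \le\frac{2\rho}\alpha\{1+\hat I(z)\}\le\frac2\alpha R(z).
\end{equation}

\paragraph{Step 2: the level.}
Condition on $J$ and all $(\pi_i,p_i)$, with $\hat V(0)>0$. The outcomes are then independent Bernoulli
variables with means $\pi_i\le p_i+d_i$, where $d_i=(\pi_i-p_i)_+$. The number
$\theta=\min\{1,R(\hat z)/\hat V(\hat z)\}$ is now fixed. By \eqref{eq:mgf} and $v(p+d)\le v(p)+d$,
\[
 \log\E e^{\theta(y_i-p_i)}\le\theta^2v(p_i)+2\theta d_i .
\]
Apply Ville's inequality with the records in decreasing order of $p_i$. With probability at least
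$1-\alpha/2$,
\[
 D(z)\le\theta\hat V(z)+2B(z)+\theta^{-1}\log(2/\alpha)\quad\text{for all }z .
\]
The choice of $\hat z$ gives $\theta\hat V(z)\le R(z)$. For $z\le\hat z$ we also have
$\theta^{-1}\le\max\{1,\hat V(\hat z)^{1/2}\}\le R(z)$. With \eqref{eq:B}, this yields
$D(z)\le C_\alpha R(z)$ for all $z\le\hat z$, with probability at least $1-\alpha$.

\paragraph{Step 3: the power.}
Choose $z_1$ that attains \eqref{eq:tstar} within a factor of two, and put $N=nV(z_1)$. Then
\begin{equation}\label{eq:big}
 tN\ge\tfrac12C\{kI(z_1)+\ell+\sqrt N\}.
\end{equation}
As $t\le1$, this gives $N\ge C^2/4$ and $\ell\le2N/C$. Mark by $\circ$ the quantities computed before
any record is altered. For large $C$, each of the following holds with probability at least $1-\xi/3$:
\begin{gather*}
 |\hat V^\circ(z_1)-N|\le N/2,\qquad \hat I^\circ(z_1)\le(3/\xi)\,nI(z_1),\\
 D^\circ(z)\ge\tfrac12t\hat V^\circ(z)-(4/t)\log(3/\xi)\quad\text{for all }z .
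\end{gather*}
The first two follow from the inequalities of Chebyshev and Markov. For the third, condition on the
predictions. Since $q\ge p+tv(p)$ and $v(p+tv(p))\le2v(p)$, \eqref{eq:mgf} at $\theta=t/4$ gives
$\log\E e^{-\theta(y-p)}\le-\theta tv(p)/2$, and Ville's inequality applies.

Altering $\ell$ records changes $D$ by at most $2\ell$, and $\hat V$ and $\hat I$ by at most $\ell$.
Also $\rho\le k/(\omega n)\le1/\omega$. On the three events, for large $C$, we therefore have
$N/4\le\hat V(z_1)\le2N$ and
\[
 R(z_1)\le C'\{kI(z_1)+\ell+\sqrt N\}\le(8C'/C)\,t\hat V(z_1),
\]
where $C'$ depends only on $\xi$ and $\omega$. Take $z=\min(z_1,\hat z)$. Then $\hat V(z)\ge N/4$ and,
by the choice of $\hat z$, $R(z)\le(8C'/C)t\hat V(z)$. By \eqref{eq:big}, $\ell\le8t\hat V(z)/C$ and
$1/t\le16t\hat V(z)/C^2$. So, for large $C$,
\[
 D(z)\ge\tfrac12t\hat V(z)-3\ell-(4/t)\log(3/\xi)\ge\tfrac14t\hat V(z)>C_\alpha R(z).
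\]
This proves (a).

\paragraph{Step 4: imitating the shift outside a tail.}
Assume the hypotheses of (b), with $c$ small. Put $d=\omega/4$ and $\bar p=\E_Fp$. We have
$I(\bar p)=\E(\bar p-p)_+=\frac12\E|p-\bar p|\ge2d$. Hence $I(\bar p+d)\ge d$ and $F[0,\bar p]\ge2d$.
Taking $z=0$ in \eqref{eq:tstar} gives $t\le3c/\omega\le2d$. Define the tail
\[
 T_0=\bigl\{z:\ nV(z)\le\max(9c^2/t^2,\ 3c\ell/t)\bigr\}.
\]
By monotone convergence, $n\E[v(p)\ind_{T_0}]$ is at most the same maximum. For $z\notin T_0$, the
inequality $t\le ct^*$ forces $tV(z)\le3c(k/n)I(z)$.

If $9c^2/t^2\ge3c\ell/t$ (case A), put $T=T_0$. Otherwise (case B), put $T=T_0\cap[\bar p+d,1]$; then,
for $z\in T_0\setminus T$, we have $tV(z)\le3c\ell/n\le(3c/d)(k/n)I(z)$. In both cases, with
$c_1=3c/(d\omega)$,
\[
 tV(z)\le\omega c_1(k/n)I(z)\quad\text{for all }z\notin T .
\]
If $T^c$ is not empty, it contains $0$. Then $k>0$, and the last display at $z=0$ shows that
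$L=tn/(c_1k)\le1$. Lemma~\ref{lem:converse} now gives the following, which is trivial if $T^c$ is
empty:
\begin{equation}\label{eq:cheap}
 \text{every $\mu$ with $0\le\mu\le tv\ind_{T^c}F$ has cost at most $10c_1k/n$ on $F$.}
\end{equation}

\paragraph{Step 5: in case A the tail is too small to be seen.}
Let $q_0=q$ outside $T$ and $q_0(p)=p$ on $T$. By \eqref{eq:cheap} and Lemma~\ref{lem:imitate}, a test
that tolerates $k$ records rejects under $P_{F,q_0}^n$ with probability at most $\alpha+10c_1$. The
$\chi^2$ divergence of $P_{F,q}$ from $P_{F,q_0}$ is at most $t^2\E[v(p)\ind_T]\le9c^2/n$. The power on
clean data is thus at most $\alpha+10c_1+(e^{9c^2}-1)^{1/2}$, which is at most $\alpha+\xi$ for small
$c$.

\paragraph{Step 6: in case B the tail can be masked.}
Let $A=[0,\bar p]$ and $\bar q=\E[q(p)\mid p\in A]\le\bar p+d/2$. Define
\[
 \nu(dp)=\frac{q(p)-p}{p-\bar q}\,\ind_T(p)\,F(dp),\qquad
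 \epsilon'=\frac{\nu[0,1]}{F(A)}\le\frac{3c\,\ell}{d^2n}\le\frac12 .
\]
Corrupt each record of $P_{F,q}$ with probability $\epsilon'$, using the kernel that replaces a
prediction in $A$ by a draw from the normalised $\nu$ and leaves other predictions unchanged. The
recorded predictions have law $F'=(1-\epsilon'\ind_A)F+\nu\ge F/2$. The drift is
\[
 (q-p)(1-\epsilon'\ind_A)F+(\bar q-p)\nu=(q-p)(1-\epsilon'\ind_A)\ind_{T^c}F .
\]
By \eqref{eq:cheap} it has cost at most $20c_1k/n$ on $F'$. By Lemma~\ref{lem:imitate} the test rejects
with probability at most $\alpha+20c_1$. More than $\ell$ records are corrupted with probability at
most $3c/d^2$. So, for some $j\le\ell$, the power with exactly $j$ corrupted records is at most
$(\alpha+20c_1)/(1-3c/d^2)$. This is at most $\alpha+\xi$ for small $c$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Suppose $F[b-u,b]\asymp u^\kappa$. Then $V(b-u)\asymp u^\kappa$ and $I(b-u)\asymp u^{\kappa+1}$, so
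\[
 t^*\asymp\inf_{0<u\le1}\Bigl\{\frac{ku}n+\frac{\ell}{nu^\kappa}+\frac1{\sqrt{nu^\kappa}}\Bigr\}.
\]
For $\ell=0$ the infimum is attained up to a constant at $u=(1+k^2/n)^{-1/(\kappa+2)}$. For $\kappa=1$
and general $\ell$, the three claimed terms are lower bounds. They come from the last summand, from the
first and last, and from the first two, respectively. Their sum is attained at $u=1$ if $k\le\sqrt n$,
and at $u=\max\{(n/k^2)^{1/3},(\ell/k)^{1/2}\}$ otherwise.

For a normal linear predictor put $z=\expit(x)$. When $x\le1$, both $I$ and $V$ have order one. When
$x\ge1$, they are the integrals over $[x,\infty)$ of $v\circ\expit$ against the normal survival
function and density. Mills' ratio gives $I/V\asymp1/x$, and $\log(1/V)\asymp x^2$. The two terms of
\eqref{eq:tstar} then balance at $x\asymp\{\log(2+k^2/n)\}^{1/2}$. For the uniform law,
$I(z)\asymp V(z)\asymp(1-z)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:envelope}}

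Put $\epsilon=k/n$ and $h=t/\epsilon$. Then $h\to0$, $nh\ge\tau n^{2/3}$ and $nht^2=\tau^3$. We
describe each construction at the upper end, where it is used only if $\delta(b)>0$. Its mirror image
is used at the lower end if $\delta(a)<0$.

\paragraph{Step 1: the weight and its penalty.}
Let $w$ be given by \eqref{eq:w}; it decays exponentially. For $u\ge1/2$ put $s(u)=w-1-\log w$, with
$w=w(u)$. This increases from $0$ to $\infty$. Differentiation gives
\begin{equation}\label{eq:ode}
 u-s(u)=1-\frac w2,\qquad s'(u)=\frac{1-w}{1-w/2}\le1,\qquad s'(u)\{u-s(u)\}=1-w .
\end{equation}
Define
\[
 \phi(s)=\sup_{u\in\mathbb R}w(u)(u-s)=\sup_{0<w\le1}w\,(w/2-\log w-s)\ \ge0 .
\]
The last expression is concave in $w$, with derivative $w-1-\log w-s$. So $\phi(s)=\frac12-s$ for
$s\le0$, and $\phi(s(u))=w(1-w/2)$. Changing the variable to $w$,
\begin{gather}
 \int_0^\infty w\,du=\tfrac12+\int_0^1(1-\tfrac w2)\,dw=\tfrac54,\qquad
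 \int_0^\infty\phi\,ds=\int_0^1(1-\tfrac w2)(1-w)\,dw=\tfrac5{12},\notag\\
 \int_0^\infty w^2\,du=\tfrac12+\int_0^1w(1-\tfrac w2)\,dw=\tfrac56=\tfrac54-\tfrac5{12}.\label{eq:ints}
\end{gather}

\paragraph{Step 2: the least favourable errors.}
Fix $\eta\in(0,1/3)$ and a large $U$. Put $\epsilon_1=(1-3\eta)\epsilon$ and
$h_1=t\delta(b)/\epsilon_1$. In the end zone $p=b-h_1u$, $0\le u\le U$, we have $\delta(p)>0$ for large
$n$. Take the plan on the curve $\pi=b-h_1s(u)$, $1/2<u\le U$, whose $p$-marginal is
\[
 \epsilon_1\,\frac{\delta(p)}{\delta(b)}\,s'(u)\,f(p)\,dp .
\]
By \eqref{eq:ode} its drift is $t\delta(p)\{1-w(u)\}F$ on the zone. Its $\pi$-marginal has density
$\epsilon_1\delta(p)f(p)/\delta(b)$ at the point $\pi$ matched with $p$. By continuity, both marginals
are at most $(1+o(1))\epsilon_1F$, and both are carried by the zone. The zones at the two ends are
disjoint for large $n$, so their plans together cost at most $(1+o(1))\epsilon_1$.

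Let $\Delta=t\delta$ outside the zones and $\Delta=0$ inside. If $\delta(b)>0$, then
$\Delta(p)\le t\lVert\delta\rVert_\infty(b-p)/(Uh_1)$. If $\delta(b)\le0$, then
$\Delta(p)\le t\operatorname{Lip}(\delta)(b-p)$. The mirror bounds hold at $a$. By
Lemma~\ref{lem:halve}, $\Delta F$ has cost $O(\epsilon/U+t)$, which is at most $\eta\epsilon$ for large
$U$ and $n$.

Let $q=p+t\delta$, and let $q_0=q-t\delta w$ in the zones and $q_0=q$ elsewhere. The drift of
$P_{F,q_0}$ costs at most $(1-\eta)\epsilon$ for large $n$. By Lemma~\ref{lem:imitate} and
$k\to\infty$, every test that tolerates $k$ records has level $\alpha+o(1)$ under $P_{F,q_0}^n$. Moreover
\[
 n\int\frac{(q-q_0)^2}{v(q_0)}\,dF\ \longrightarrow\
 \sigma^2=\frac{\tau^3\Lambda}{1-3\eta}\int_0^Uw^2\,du\ \le\ \frac56\cdot\frac{\tau^3\Lambda}{1-3\eta}.
\]
The log likelihood ratio is a sum of independent terms that are uniformly $O(t)$. By Taylor expansion
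and the central limit theorem, it converges to $N(-\sigma^2/2,\sigma^2)$ under $q_0$ and to
$N(\sigma^2/2,\sigma^2)$ under $q$. The Neyman--Pearson lemma bounds the limiting power by
$\Phi(\sigma-\zeta_\alpha)$. Let $\eta\downarrow0$. If $\Lambda=0$, then $q_0=q$ and the bound is
$\alpha$, which a trivial randomised test attains. From now on $\Lambda>0$.

\paragraph{Step 3: the optimal test and its level.}
Put $h_b=h\delta(b)$ and, for all $p\in[0,1]$,
\[
 \psi_b(p,y)=w(u)(y-p)-\frac k{n-k}\,h_b\,\phi(u),\qquad u=\frac{b-p}{h_b}.
\]
Let $\psi_a$ be the mirror image, and let $\psi=\delta_+(b)\psi_b/v(b)+\delta_-(a)\psi_a/v(a)$. Since
$h_b\phi(u)\le1+h_b/2$, the functions $\psi$ are bounded uniformly in $n$.

Consider any null configuration, given $J$ with $|J|=j\le k$. Put $s=(b-\pi)/h_b$ and
$m=\E[h_b\phi(s)]\ge0$. For a clean record $\E\psi_b=-mk/(n-k)$. For a corrupted one,
$w(u)(\pi-p)=h_bw(u)(u-s)\le h_b\phi(s)$, so $\E\psi_b\le m$. The same holds at the lower end. Hence
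$\Psi=\sum_i\psi(p_i,y_i)$ has mean at most zero. Fix $\alpha'<\alpha$ and reject when
\[
 \Psi>\zeta_{\alpha'}\Bigl\{\sum_i\psi(p_i,y_i)^2+\log n\Bigr\}^{1/2}.
\]
Take any sequence of null configurations. Given $J$, the terms of $\Psi$ are independent. Let
$Q=\sum_i\E\psi(p_i,y_i)^2\ge\operatorname{Var}\Psi$. Along a subsequence on which $Q$ is bounded, the
rejection probability tends to zero by Chebyshev's inequality. Along one on which $Q\to\infty$,
boundedness gives $\sum_i\psi(p_i,y_i)^2/Q\to1$ in probability. By Lindeberg's theorem, every limit
law of $(\Psi-\E\Psi)/\sqrt Q$ is then centred normal with variance at most one. So the largest null
rejection probability is at most $\alpha'+o(1)$, and the test tolerates $k$ records for all large $n$.

\paragraph{Step 4: its power.}
Under $P_{F,p+t\delta}$ we have $h_bk/(n-k)\sim t\delta(b)$. Dominated convergence and
\eqref{eq:ints} give
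\[
 \E\psi_b\sim h_bf(b)\,t\delta(b)\bigl(\tfrac54-\tfrac5{12}\bigr),\qquad
 \E\psi_b^2\sim\tfrac56h_bf(b)v(b).
\]
Also $\E|\psi_a\psi_b|=o(h)$, because $w$ and $\phi$ decay exponentially. Thus
$\E\Psi\sim\frac56nht\Lambda$, and $\operatorname{Var}\Psi\sim Q\sim\frac56nh\Lambda\gg\log n$. By the
central limit theorem the power tends to $\Phi(\sqrt{5\tau^3\Lambda/6}-\zeta_{\alpha'})$. Let
$\alpha'\uparrow\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:barrier}}

\emph{Frozen predictions.} Lemma~\ref{lem:halve} applies to $\Delta=t\delta$ with
$\theta=t\operatorname{Lip}(\delta)$. Lemma~\ref{lem:imitate} gives (a).

\emph{Unknown coefficients.} Let $m$ be the midpoint of $\logit a$ and $\logit b$, and consider the
steeper logistic model
\[
 p'(x)=\expit\{x^\top\beta+Mt(x^\top\beta-m)\}=p+r_t(p).
\]
For $Mt\le1$ we have $r_t(b)\ge c_0Mt$ and $r_t(a)\le-c_0Mt$, with $c_0>0$ depending only on $a$ and
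$b$. Fix $M$ with $c_0M\ge\lVert\delta\rVert_\infty$. Then $r_t$ and its derivative are $O(t)$ on
$[a,b]$. For small $t$, the law $F'$ of $p'$ satisfies (R) with density ratio at most $2M_f$. The
departure $t\delta-r_t$ is an $O(t)$-Lipschitz function of $p'$, nonpositive at the top and nonnegative
at the bottom. By Lemmas~\ref{lem:halve} and~\ref{lem:imitate}, $(p',y)$ is a calibrated record
corrupted with probability $O(t)$.

It remains to lift this representation to the covariates. Let $\mathcal L_s$ be the conditional law of
$x$ given $p'(x)=s$. Give a patient of true risk $\pi$ a covariate vector drawn from $\mathcal L_\pi$,
so that the steeper logistic model is correct. If the record is corrupted and is to be shown at $s$,
replace the vector by an independent draw from $\mathcal L_s$. In either case, given the recorded
prediction $s$ and the outcome, the recorded vector has law $\mathcal L_s$. The same is true under the
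alternative, so the two laws of $(x,y)$ coincide. Markov's inequality for the number of corrupted
records gives (b). \qed

\subsection{Proof of Proposition~\ref{prop:grouped}}

\emph{Group totals.} Let $B_1$ be the top interval of $F$-mass $1/(4G)$, and $B_2$ the adjacent
interval of the same mass. Put $\Delta=0$ on $B_1$ and $\Delta=t\delta+t\,\E[\delta(p)\mid p\in B_1]$ on
$B_2$. Do the same at the bottom, and put $\Delta=t\delta$ elsewhere. Then $\Delta=O(t)$, and it
vanishes within $1/(4G\max f)$ of both ends. By Lemma~\ref{lem:halve} its cost is $O(tG)=o(k/n)$, so
the test has level $\alpha+o(1)$ under $P_{F,p+\Delta}^n$.

The predictions have the same law here as under the alternative. With probability tending to one,
those in $B_1\cup B_2$ all fall in the top group, and likewise at the bottom. Condition on such
predictions. The totals are independent, and the inner ones have the same laws in the two models. The
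top total is a sum of $m\sim n/G\to\infty$ Bernoulli variables and has variance of order $m$. Its two
variances differ by $O(tm)$. Its two means differ by $O_p(t\sqrt m)$, because $t\delta-\Delta$ has
$F$-integral zero on $B_1\cup B_2$. Since $t\to0$, the discretised normal approximation shows that its
two laws are $o_p(1)$ apart in total variation. The same holds for the bottom total, which proves (a).

\emph{The statistic $S$.} Fix $\xi\in(0,1)$ and take $\Delta(p)=\xi k(b-p)/(8M_fn)$. By
Lemmas~\ref{lem:halve} and~\ref{lem:imitate}, the test has level at most $\alpha+\xi$ under
$P_{F,p+\Delta}^n$. Every $V_g$ has order $n/G$. The constant column gives
$S\ge(G^{-1/2}\sum_gr_g)^2$. Given the predictions, $G^{-1/2}\sum_gr_g$ has variance $O(1)$ and mean of
order $n^{-1/2}\sum_i\Delta(p_i)$. So, for some $c_2>0$, we have $S>c_2k^2/n$ with probability tending
to one. The critical value is therefore below $c_2k^2/n$ with probability at most $\alpha+\xi+o(1)$.

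The critical value has the same law under the alternative. There the $r_g$ are conditionally
independent with bounded variances, and the conditional mean of $r$ has squared length $O(nt^2)$. Hence
$\E S=O(1+nt^2)=o(k^2/n)$, and the power is at most $\alpha+\xi+o(1)$. Let $\xi\downarrow0$. \qed

\end{document}
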